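# A Short Convergence Proof for Norm Constrained Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osborne has given a convergence theorem for a trust region method for nonlinear least squares in which the correction is bounded in an arbitrary norm. A short proof is given here, assuming only that the residuals are continuously differentiable on $R^p$. The method enlarges its bound by a fixed factor whenever a step is accepted at the first attempt, so a very small bound can occur only close to an earlier failure. Near a nonstationary point there are no failures with small bounds. It follows directly that every finite limit point is stationary, with no condition on the bounds or on the rank of the Jacobian.

AMS(MOS) classifications: 65K05, 90C30.

## 1. Introduction

The nonlinear least squares problem is to minimize

$$F(x)=\tfrac12\|f(x)\|_2^2,\qquad f:R^p\to R^n. \tag{1.1}$$

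Write $A(x)=\nabla f(x)$, so that the gradient is the row vector $\nabla F=f^TA$. A trust region correction $h_\kappa$ at $x$ is any solution of

$$\min_{\|h\|\le\kappa} m_x(h);\qquad m_x(h)=\tfrac12\|f(x)+A(x)h\|_2^2, \tag{LSP}$$

where $\kappa>0$ and $\|\cdot\|$ is any norm on $R^p$. The dual norm is $\|g\|^*=\max_{\|h\|\le1}gh$.

Osborne [9] adjusts $\kappa$ by an acceptance test, obtaining iterates $x_j$ and bounds $\kappa_j$. He assumes that $f$ is twice continuously differentiable and that $A$ has full column rank. His Theorem 2 makes four assertions:

- (A) At a nonstationary point some $\kappa>0$ passes the test.
- (B) The values $F(x_j)$ converge.
- (C) If $\liminf\kappa_j>0$, then finite limit points of $\{x_j\}$ are stationary.
- (D) If $\liminf\kappa_j=0$, then $\|\nabla^2F(x_j)\|$ is unbounded at any finite limit point that is not stationary.

It is shown here that if $f$ is continuously differentiable on $R^p$, then (A) and (B) hold and every finite limit point is stationary. This contains both (C) and (D).

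Section 2 sets out the algorithm and reviews earlier proofs. Section 3 contains the whole of the new proof, which uses no outside result beyond the mean value theorem. Section 4 is a supplement on the growth of the Hessian when a limit point lies outside the region where $f$ is smooth.

## 2. The algorithm

The reduction predicted by (LSP) is

$$P(x,\kappa)=F(x)-m_x(h_\kappa).$$

It is nonnegative because $h=0$ is feasible, and it is nondecreasing in $\kappa$ because the feasible sets are nested. The trial at $x$ with bound $\kappa$ *passes* if

$$F(x)-F(x+h_\kappa)\ge\eta P(x,\kappa), \tag{2.1}$$

and otherwise it *fails*. This is the test (3.1) of [9], with $\eta=\frac12-\sigma$ and the denominator cleared. In this notation the method of [9] reads:

1. Choose $x_0$, $\kappa>0$, $0<\eta<\frac12$, $0<\alpha<1$, $\beta>1$. Put $j=0$.
2. Stop if $\nabla F(x_j)=0$.
3. While the trial at $x_j$ with bound $\kappa$ fails, replace $\kappa$ by $\alpha\kappa$.
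4. Put $\kappa_j=\kappa$ and $x_{j+1}=x_j+h_\kappa$.
5. If no trial failed at $x_j$, replace $\kappa$ by $\beta\kappa$.
6. Increase $j$ by one and return to 2.

The proof in [9] works from the multiplier conditions for (LSP), a comparison with the unconstrained solution, and a lemma of Osborne and Watson [10]. In the general trust region theory (Moré [6]; Shultz, Schnabel and Byrd [12]) it is well known that limit points are stationary under standard hypotheses. The usual proof has two stages [3, §6.4], [7, Theorems 4.5 and 4.6]. The first shows that $\liminf\|\nabla F(x_j)\|=0$. The second sums step lengths to exclude repeated excursions between small and large gradients. The recent treatment by Rieussec and Bastin [11] keeps both stages. Its lower bound on $\kappa_j$ involves the smallest gradient met so far, and so does not by itself control later excursions.

The closest precedents for the argument below are of two kinds. Apkarian, Noll and Ravanbod [1] and Noll [8] go back to the last iteration at which the bound was reduced. They do so in one case of a longer subsequence argument for nonsmooth problems. Kungurtsev, Rinaldi and Zeffiro [5] and Demirci et al. [4, Theorem 2] go forward to the next reduction and control the distance travelled using the geometric growth of the step sizes. They treat derivative free methods whose step sizes are first shown to tend to zero, which need not happen here. Lemma 1 is standard in substance, and learning from a failed trial is the familiar way to analyse Armijo's rule [2, §1.2].

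The contribution here is to apply the geometric sum backwards. This gives a lower bound for $\kappa_j$ at every iterate near a given nonstationary point, and a single count then replaces both stages of the usual proof.

## 3. Convergence

Throughout this section $f$ is continuously differentiable on $R^p$. Two facts are needed, one about the subproblem and one about the updating of $\kappa$.

**Lemma 1** *Let $\nabla F(z)\ne0$. There are $\delta,\varepsilon>0$ such that, whenever $\|x-z\|+\kappa\le\delta$, the trial at $x$ with bound $\kappa$ passes and $P(x,\kappa)\ge4\varepsilon\kappa$.*

**Proof.** Put $g=\nabla F(z)$ and $\varepsilon=\|g\|^*/5$. As functions of $h$, both $F(x+h)$ and $m_x(h)$ equal $F(x)$ at $h=0$. Their gradients,

$$\nabla F(x+h)\quad\text{and}\quad (f(x)+A(x)h)^TA(x),$$

are continuous in $(x,h)$ and equal $g$ at $(z,0)$. Choose $\delta$ so that both are within $\varepsilon$ of $g$ in the dual norm when $\|x-z\|+\|h\|\le\delta$.

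Let $\|x-z\|+\kappa\le\delta$. By the mean value theorem, both functions are within $\varepsilon\kappa$ of $F(x)+gh$ on the ball $\|h\|\le\kappa$. The least value of $gh$ on this ball is $-5\varepsilon\kappa$, so $P(x,\kappa)\ge4\varepsilon\kappa$. The two functions differ there by at most $2\varepsilon\kappa$, so

$$F(x)-F(x+h_\kappa)\ge P(x,\kappa)-2\varepsilon\kappa\ge\tfrac12P(x,\kappa).$$

This implies (2.1). ■

**Lemma 2** *Let $C=1/\alpha+\beta/(\beta-1)$. For each $j$, either $\kappa_j\ge\kappa_0$, or there is an $i\le j$ such that the trial at $x_i$ with bound $\kappa_i/\alpha$ failed and*

$$\frac{\kappa_i}{\alpha}+\sum_{l=i}^{j-1}\kappa_l\le C\kappa_j. \tag{3.1}$$

**Proof.** If no trial failed at $x_0,\dots,x_j$, then $\kappa_j=\beta^j\kappa_0\ge\kappa_0$. Otherwise let $i\le j$ be the last index at which a trial failed. The final failure there had bound $\kappa_i/\alpha$. By step 5, the list $\kappa_i,\dots,\kappa_j$ is an initial segment of

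$$\kappa_i,\ \kappa_i,\ \beta\kappa_i,\ \beta^2\kappa_i,\ \dots$$

Hence $\kappa_i\le\kappa_j$, and the sum in (3.1) is at most $\kappa_j(1+\beta^{-1}+\beta^{-2}+\cdots)=\kappa_j\beta/(\beta-1)$. ■

**Theorem 3** *Let $f$ be continuously differentiable on $R^p$. At any $x$ with $\nabla F(x)\ne0$, every sufficiently small $\kappa>0$ passes the test (2.1), so step 3 always terminates. Unless the algorithm stops at a stationary point, the values $F(x_j)$ are nonincreasing and convergent, and every finite limit point of $\{x_j\}$ is a stationary point of $F$.*

**Proof.** The first assertion is Lemma 1 with $z=x$. By (2.1) the values $F(x_j)$ are nonincreasing, and they converge because $F\ge0$.

Let $\nabla F(z)\ne0$, and take $\delta,\varepsilon$ from Lemma 1. Consider any $j$ with $\|x_j-z\|\le\delta/2$. In the second case of Lemma 2, the failed trial must violate the hypothesis of Lemma 1. Since step $l$ has length at most $\kappa_l$, (3.1) gives

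$$\delta<\|x_i-z\|+\frac{\kappa_i}{\alpha}\le\|x_j-z\|+\sum_{l=i}^{j-1}\kappa_l+\frac{\kappa_i}{\alpha}\le\frac\delta2+C\kappa_j.$$

Thus in both cases $\kappa_j\ge\tau$, where $\tau=\min\{\kappa_0,\delta/(2C)\}$. As $\tau\le\delta/2$, Lemma 1 applies at $x_j$ with bound $\tau$, and

$$F(x_j)-F(x_{j+1})\ge\eta P(x_j,\kappa_j)\ge\eta P(x_j,\tau)\ge4\eta\varepsilon\tau.$$

The total decrease in $F$ is at most $F(x_0)$, so there are at most $F(x_0)/(4\eta\varepsilon\tau)$ such indices $j$. Therefore $z$ is not a limit point. ■

**Remark 4** *Theorem 3 gives (A) and (B), and it gives (C) without the hypothesis on $\kappa_j$. It gives (D) by showing that the exceptional limit points allowed there do not exist. As in [9], it is not asserted that a finite limit point exists.*

**Remark 5** *The proof needs no multipliers, rank condition, second derivatives or extraction of subsequences. It does use the strict enlargement $\beta>1$, which is part of Osborne's algorithm. The two stage proof also covers updating rules that lack this feature, and nothing is claimed for those here.*

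## 4. Limit points at which smoothness fails

Osborne mentions rational approximation as a case not covered by his smoothness requirement [9, Remark 3]. In such problems the iterates may approach a point outside the region where $f$ is smooth, and it is natural to ask what remains of (D). His argument finds Hessians of order $1/\kappa$ at intermediate points of failed steps, but does not locate these steps relative to the limit point. Lemma 2 supplies that link, provided the Jacobian stays bounded. This section is not needed for Theorem 3.

For a matrix $H$, put $\|H\|=\max\{|u^THv|:\|u\|,\|v\|\le1\}$.

**Proposition 6** *Let $f$ be twice continuously differentiable on an open set $\Omega$ containing the segment $[x_j,x_j+h]$ for every step $h$ tried at every iterate $x_j$. Suppose that, along an infinite set $J$ of indices, $x_j\to z\in R^p$ and $\|\nabla F(x_j)\|^*\ge\gamma>0$. Suppose also that $A$ is bounded on the iterates in some neighbourhood of $z$. Then $\kappa_j\to0$ along $J$, and for all large $j\in J$ there is a point $\xi_j\in\Omega$ with*

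$$\|\xi_j-x_j\|\le C\kappa_j,\qquad\|\nabla^2F(\xi_j)\|\ge\frac{\gamma}{2C\kappa_j}.$$

**Proof.** Choose $M>0$ so that $\|A(x)h\|_2^2\le M\|h\|^2$ for all $h$ and all iterates $x$ near $z$. Since $m_x(h)=F(x)+\nabla F(x)h+\frac12\|A(x)h\|_2^2$, these iterates satisfy

$$t\|\nabla F(x)\|^*-\tfrac12Mt^2\le P(x,t)\le-\nabla F(x)h_t,\qquad t>0. \tag{4.1}$$

Taking $t=\min\{\kappa_j,\gamma/M\}$ shows that, for large $j\in J$,

$$P(x_j,\kappa_j)\ge\tfrac12\gamma\min\{\kappa_j,\gamma/M\}.$$

The left side tends to zero by (2.1), because $F(x_j)$ converges. Hence $\kappa_j\to0$ along $J$.

Lemma 2 depends only on the updating rule, and for large $j\in J$ its second case applies. Put $t=\kappa_i/\alpha$, and let $h_t$ be the failed step at $x_i$. Consider the union of the segment $[x_i,x_i+h_t]$ and the polygonal path through $x_i,\dots,x_j$. This is a compact subset of $\Omega$, and by (3.1) it lies within $C\kappa_j$ of $x_j$. In particular (4.1) holds at $x_i$ when $j$ is large.

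Let $L$ be the maximum of $\|\nabla^2F\|$ on this set, attained at $\xi_j$. The failure, Taylor's theorem and (4.1) give

$$\eta P(x_i,t)>F(x_i)-F(x_i+h_t)\ge P(x_i,t)-\tfrac12Lt^2.$$

As $\eta<\frac12$, it follows that $P(x_i,t)<Lt^2$, and then (4.1) gives $\|\nabla F(x_i)\|^*\le(L+M)t$. Integrating the Hessian along the path and using (3.1),

$$\gamma\le\|\nabla F(x_j)\|^*\le(L+M)t+L\sum_{l=i}^{j-1}\kappa_l\le C(L+M)\kappa_j.$$

For large $j\in J$ we have $CM\kappa_j\le\gamma/2$, so $L\ge\gamma/(2C\kappa_j)$. ■
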